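\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MN}{M^{(N)}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Uncomputable Convergence Exponents]{Uncomputable Convergence Exponents in the Mean Field Approximation of Synchronous Population Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a synchronous population model of $N$ objects, the expected steady-state occupancy measure is within $O(1/N)$ of the mean field fixed point when the dynamics is smooth and this point is an exponentially stable global attractor. Without exponential stability, an error of order $N^{-1/2}$ has been observed numerically. We ask whether the order of the error can be computed from the transition matrix.

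We consider models whose transition probabilities are polynomials with rational coefficients, and that have a unique stationary distribution and a globally asymptotically stable fixed point. We prove that a number $\gamma>0$ is the exponent of such a model, meaning that the error on the expectation is $N^{-\gamma+o(1)}$, if and only if $\gamma$ is the limit of a computable sequence of rationals. A fixed number of local states suffices. In particular, some models have an uncomputable exponent, and no algorithm decides whether the error is $O(1/N)$. For pairwise interactions, with no bound on the number of states, we obtain the same undecidability and the same characterisation of the exponents in $(0,1)$, for the expected fraction of objects in a given set of states.
\end{abstract}

\maketitle

\section{Introduction}

A synchronous population model describes $N$ objects that all move at each tick of a clock, with probabilities that depend on the fraction of objects in each state. For large $N$, the vector $\MN(t)$ of these fractions follows the mean field recurrence $\mu(t+1)=\mu(t)\K(\mu(t))$ \cite{LMM}. If all trajectories of the recurrence converge to one point $\mu(\infty)$, then this point also approximates the steady state \cite{BL}.

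Gast, Latella and Massink \cite{GLM} showed that when $\mu(\infty)$ is exponentially stable, the steady-state error $\E[\MN]-\mu(\infty)$ equals $V_\infty/N+o(1/N)$, where $V_\infty$ is obtained by linear algebra. Their last example has an attractor that is not exponentially stable, and a numerical fit suggests an error close to $-0.0975/\sqrt N$. They leave open whether such constants can be found systematically. Before looking for a constant, one needs the power of $N$ that it multiplies. This leads to the question studied here: \emph{given a formula for $\K$, and knowing that the fixed point is globally stable, can one compute the order of the error?}

\subsection*{Contributions}
The answer is negative, and we determine exactly how far from computable the order can be. We work with kernels $\K$ that are polynomial with rational coefficients, and we keep the assumptions of the steady-state theorem of \cite{GLM}, except that exponential stability is weakened to asymptotic stability. A model has exponent $\gamma$ if, in steady state,
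\[
\big|\E[\MN]-\mu(\infty)\big|=N^{-\gamma+o(1)} .
\]
For each $N$, the left-hand side can be computed by solving a linear system. An exponent is therefore always the limit of a computable sequence of rationals. Theorem~\ref{th:main} shows that for $\gamma>0$ there is no other restriction. For instance, there are models with exponents $1/\pi$ and $\sqrt2$, and a model whose exponent encodes the halting problem in its digits.

These models have kernels of high degree. Three of the four examples of \cite{GLM} have affine kernels, which correspond to pairwise interactions. Theorem~\ref{th:pair} shows that the phenomenon persists in this class, for exponents in $(0,1)$ and for the fraction of objects in a given set of states. In both classes it is undecidable whether the error is $O(1/N)$ (Corollary~\ref{co:undec}). Hence no algorithm extends the refined mean field approximation to all globally stable models.

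\subsection*{Related work}
The $O(1/N)$ bounds and refinements of \cite{Ying,Gast,GVH,GLM} rely on exponential stability. Fluctuations at a period-doubling point, which is the situation in the last example of \cite{GLM}, are studied in \cite{NKHM}.

Gamarnik \cite{Gam} proved that stationary distributions and large deviation rates of constrained random walks on an infinite lattice cannot be computed. Here each chain is finite, and only the asymptotics in $N$ is out of reach. Korda \cite{Kor} recently proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu and Liu \cite{SLL} proved that global asymptotic stability is undecidable for homogeneous ones. Our results concern what remains once stability is known: all our models are globally stable, for an elementary reason. The equilibria that large population protocols can compute are the algebraic numbers \cite{BFK}, a much smaller class than that of our exponents.

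Characterising the values of an invariant by a computability property follows Hochman and Meyerovitch \cite{HM,Mey}, who did so for growth rates of subshifts of finite type. We also borrow Richardson's idea \cite{Ric} of forcing real unknowns to be near integers by means of sines with polynomial weights. Our steady-state estimates apply the stationarity equation to test functions, as in \cite{Ying,Gast}.

\subsection*{Outline}
Section~\ref{s:prelim} gives the definitions. Section~\ref{s:main} states the main results and reduces them to the construction of one polynomial map. Section~\ref{s:map} builds and analyses this map, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and identify $\C$ with $\R^2$. The $\kappa$-fold iterates of $\exp$ and $\log$ are $\exp_\kappa$ and $\log_\kappa$. The letters $c,C$ denote positive constants that may depend on the model and may change from line to line. They never depend on $N$ or on the trajectory.

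\subsection{Synchronous Mean Field Model}
We use the model of \cite{LMM,GLM}. Each of $N$ objects is in one of $n$ states. The occupancy measure $\MN(t)$, which lies in the unit simplex $\mathcal U^n$, gives the fraction of objects in each state. Given $\MN(t)=m$, the objects move independently according to the stochastic matrix $\K(m)$. Let $\Phi_1(m)=m\K(m)$ and let $\Phi_t$ be its $t$-th iterate. A model is \emph{admissible} if:
\begin{itemize}
\item the entries of $\K$ are polynomials in $m$ with rational coefficients;
\item for each $N$, the chain $\MN$ has a unique stationary distribution;
\item $\Phi_t$ converges uniformly on $\mathcal U^n$ to a point $\mu(\infty)$.
\end{itemize}
By compactness, the last condition says that $\mu(\infty)$ is a globally asymptotically stable fixed point. The model is \emph{positive} if all entries of $\K$ are positive on $\mathcal U^n$. It is \emph{pairwise} if $\K$ is affine, so that an object moves after observing one uniformly chosen object.

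With $\MN$ in steady state and $\A$ a set of states, we define
\[
\err(N)=\big|\E[\MN]-\mu(\infty)\big|,\qquad
\err_\A(N)=\Big|\sum_{i\in\A}\big(\E[\MN_i]-\mu_i(\infty)\big)\Big| .
\]
The model has \emph{exponent} $\gamma$ if $\err(N)=N^{-\gamma+o(1)}$.

\subsection{Computability}
A real number is \emph{limit computable} if some program prints a sequence of rationals that converges to it. No bound on the speed of convergence is required. An example that is not computable is the sum of $4^{-e}$ over the indices $e\ge1$ of the Turing machines that halt.

We use the following quantitative form of the Davis--Putnam--Robinson--Matiyasevich theorem.
\begin{quotation}
\noindent{\bf Bounded Diophantine representation \cite{GD}.}
\emph{Let $\mathcal R\subset\N^3$ be decidable in time bounded by a fixed tower of exponentials. There exist a polynomial $P$ with integer coefficients and an integer $\kappa$ such that $(e,p,q)\in\mathcal R$ if and only if $P(e,p,q,y)=0$ for some tuple $y$ of natural numbers. In that case $y$ can be chosen with entries at most $\exp_\kappa(e+p+q)$.}
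\end{quotation}
In \cite{GD} this is stated as provability of the representation in the theory $I\Delta_0+\exp$. The bound on $y$ then follows from Parikh's theorem. See \cite{HP} for both results, and \cite{AM} for earlier bounds of this kind.

\section{Convergence Exponent Theorems}\label{s:main}

\subsection{First Main Result: Polynomial Kernels}

\begin{theorem}\label{th:main}
A number $\gamma>0$ is the exponent of an admissible model if and only if it is limit computable. Moreover, there is an integer $n_0$, independent of $\gamma$, such that the model can be chosen positive and with $n_0$ states.
\end{theorem}

\subsection{Second Main Result: Pairwise Interactions}

\begin{theorem}\label{th:pair}
Let $\gamma\in(0,1)$. There exist an admissible pairwise model and a set of states $\A$ with $\err_\A(N)=N^{-\gamma+o(1)}$ if and only if $\gamma$ is limit computable.
\end{theorem}

Both constructions are effective, which gives the following consequence.

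\begin{coro}\label{co:undec}
\leavevmode
\begin{itemize}
\item[(i)] Let $\gamma_0\ne\gamma_1$ be positive rationals. No algorithm, given an admissible model whose exponent is $\gamma_0$ or $\gamma_1$, decides which is the case. This holds even for positive models with $n_0$ states and degree bounded in terms of $\gamma_0$ and $\gamma_1$.
\item[(ii)] Let $\gamma_0\in(0,1)$ be rational. No algorithm, given an admissible pairwise model and a set $\A$ such that $\err_\A(N)$ is either $O(1/N)$ or $N^{-\gamma_0+o(1)}$, decides which is the case.
\end{itemize}
\end{coro}

\subsection{Proofs}
The three results follow from one statement about noisy polynomial maps. Let $\B$ be the closed ball of radius $D$ in $\R^D$, and let $F:\B\to\B$. A \emph{noisy version} of $F$ is a family, indexed by $N$, of stationary $\B$-valued processes $(\xi(t))_{t\in\mathbb Z}$, adapted to filtrations $(\F_t)$, such that $\Delta=\xi(t+1)-F(\xi(t))$ satisfies
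\begin{equation}\label{eq:noise}
\big|\E[\Delta\mid\F_t]\big|\le \frac CN,\qquad
\E[\Delta\Delta^T\mid\F_t]\ge \frac cN I,\qquad
\E[|\Delta|^q\mid\F_t]\le \frac{C_q}{N^{q/2}}\quad(q\ge2).
\end{equation}

\begin{prop}\label{pr:map}
There is an integer $D$ with the following property. For each integer $r\ge1$, there is an algorithm whose input is a program printing a convergent sequence of rationals in $[1/r,r]$, with limit $\gamma$, and whose output is a polynomial map $F:\R^D\to\R^D$, with rational coefficients and degree bounded in terms of $r$, such that:
\begin{itemize}
\item[(i)] $F(\B)\subset(-1,1)^D$, and the iterates of $F$ converge to $0$ uniformly on $\B$;
\item[(ii)] $F$ commutes with $\xi\mapsto(-\xi_1,\dots,-\xi_{D-1},\xi_D)$;
\item[(iii)] every noisy version of $F$ satisfies $\E[F_D(\xi(0))]=N^{-\gamma+o(1)}$.
\end{itemize}
\end{prop}

The proof is given in Section~\ref{s:map}. Every limit computable $\gamma>0$ is covered: choose $r$ with $\gamma\in[1/r,r]$ and truncate the approximating sequence to this interval.

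\subsubsection{Proof of Theorem~\ref{th:main}}
Consider an admissible model. The vector $\E[\MN]$ is rational and can be computed from $N$. The point $\mu(\infty)$ is the only solution of $\Phi_1(m)=m$ in $\mathcal U^n$, so its coordinates are algebraic. If the exponent $\gamma$ exists, then $\err(N)>0$ for large $N$, and we can compute $-\log\err(N)/\log N$ to within $1/N$. Hence $\gamma$ is limit computable.

Conversely, let $F$ be given by Proposition~\ref{pr:map}. Take the $n_0=2D$ states $(l,\pm)$, $1\le l\le D$, and set
\begin{equation}\label{eq:kernel}
\xi_l(m)=D\,(m_{l,+}-m_{l,-}),\qquad
\K_{i,(l,\pm)}(m)=\frac{1\pm F_l(\xi(m))}{2D}\quad\text{for every state }i .
\end{equation}
Since $\xi(m)\in\B$, the model is positive, and its stationary distribution is unique. We have $\Phi_t(m)_{l,\pm}=(1\pm F^t(\xi(m))_l)/(2D)$ for $t\ge1$. By (i), the model is admissible and $\mu(\infty)$ is the uniform vector.

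Let $\xi(t)=\xi(\MN(t))$. Given the past, $\xi(t+1)$ is the average of $N$ independent bounded vectors with mean $F=F(\xi(t))$ and covariance $DI-FF^T$. As $\max_\B|F|^2<D$, the stationary process $\xi(t)$ is a noisy version of $F$. By (ii), the chain is invariant under the simultaneous exchange of $(l,+)$ and $(l,-)$ for all $l<D$. So is its stationary distribution, and therefore $\E[F_l(\xi(0))]=0$ for $l<D$. Since $\E[\MN_{l,\pm}]=(1\pm\E[F_l(\xi(0))])/(2D)$, property (iii) gives $\err(N)=N^{-\gamma+o(1)}$. \qed

\subsubsection{Proof of Theorem~\ref{th:pair}}
Necessity is proved as above. For sufficiency, we simulate the model \eqref{eq:kernel} by letting each object collect samples through repeated doubling. Let $\Sigma$ be the state space of \eqref{eq:kernel} and $\Phi_1$ its mean field map.

P\'olya's theorem \cite[Theorem~56]{HLP} states that a form that is positive on the simplex has only positive coefficients after multiplication by a large power of $\sum_im_i$. We homogenise the coordinates of $\Phi_1$ and apply it. For some $\ell$, which can be found by search, we obtain a rational stochastic matrix $\mathsf Q$ from $\Sigma^{2^\ell}$ to $\Sigma$, with smallest entry $\epsilon>0$, such that $\Phi_1(m)=m^{\otimes2^\ell}\mathsf Q$.

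In the new model, the state of an object is a list of registers $(R_0,\dots,R_\ell)$, with $R_i\in\Sigma^{2^i}$. At each step the object observes a uniformly chosen object, possibly itself, with registers $\tilde R_i$. It sets $R'_{i+1}=(R_i,\tilde R_i)$ for $i<\ell$, and draws $R_0'$ from $\mathsf Q(R_\ell,\cdot)$. This kernel is affine with rational coefficients. With positive probability, all objects draw one prescribed symbol during $\ell+1$ consecutive steps. One configuration is thus reachable from all others, and the stationary distribution is unique.

\emph{Stability.} In the mean field dynamics, the law $\mathsf m_i$ of $R_i$ satisfies $\mathsf m_{i+1}(t+1)=\mathsf m_i(t)^{\otimes2}$ and $\mathsf m_0(t+\ell+1)=\Phi_1(\mathsf m_0(t))$. Hence all marginals converge, uniformly in the initial condition. It remains to show that the registers become independent.

Let $\mathsf r_i(t)$ be the maximal correlation between $R_i$ and the other registers, that is, the largest covariance between a function of $R_i$ and a function of the others, both of variance at most one. Maximal correlation is unchanged when a pair of variables is replaced by two independent copies of it \cite{Wit}. It does not increase when the two sides are processed separately. Thus $\mathsf r_{i+1}(t+1)\le\mathsf r_i(t)$ for $i<\ell$. Moreover, $\mathrm{var}(f(R_0')\mid R_\ell)\ge\epsilon\,\mathrm{var}(f(R_0'))$ for every $f$, so that
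\[
\mathrm{var}\big(\E[f(R'_0)\mid R_\ell]\big)\le(1-\epsilon)\,\mathrm{var}(f(R_0')).
\]
This gives $\mathsf r_0(t+1)\le\sqrt{1-\epsilon}\;\mathsf r_\ell(t)$. All $\mathsf r_i(t)$ therefore tend to zero uniformly, and the joint law converges uniformly to the product of the limiting marginals. The model is admissible.

\emph{Error.} Now let $\mathsf m_i(t)$ be the empirical law of $R_i$ in the stationary system of size $N$, and let $G_i(\mathsf m)=\mathsf m^{\otimes2^{\ell-i}}\mathsf Q$. Then $\mathsf m_0(\ell+1)-\Phi_1(\mathsf m_0(0))$ equals
\[
\sum_{i<\ell}\Big[G_{i+1}\big(\mathsf m_{i+1}(i+1)\big)-G_{i+1}\big(\mathsf m_i(i)^{\otimes2}\big)\Big]+\Big[\mathsf m_0(\ell+1)-\mathsf m_\ell(\ell)\mathsf Q\Big].
\]
Each bracket compares a polynomial at an average of $N$ conditionally independent bounded vectors with its value at their conditional mean. By Taylor's formula, each bracket has conditional mean $O(1/N)$ and $q$-th moment $O(N^{-q/2})$. In the last step, every object draws every symbol with probability at least $\epsilon$, so the covariance of $\xi(\mathsf m_0(\ell+1))$ given time $\ell$ is at least $cI/N$. Hence $\xi(t)=\xi(\mathsf m_0((\ell+1)t))$ is a noisy version of $F$. For the set $\A$ of states with $R_0=(D,+)$, we obtain
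\begin{equation}\label{eq:pair}
\err_\A(N)=\frac{\E[F_D(\xi(0))]}{2D}+O(1/N)=N^{-\gamma+o(1)}+O(1/N).
\end{equation}
This holds for every limit computable $\gamma>0$, and proves the theorem when $\gamma<1$. \qed

\subsubsection{Proof of Corollary~\ref{co:undec}}
Fix $r$ with $\gamma_0,\gamma_1\in[1/r,r]$, where $\gamma_1=2$ in case (ii). Given a Turing machine, consider the program that simulates it, prints $\gamma_0$ after each step, and prints $\gamma_1$ forever once the machine has halted. The constructions above turn this program into a model with $\gamma=\gamma_1$ if the machine halts and $\gamma=\gamma_0$ otherwise. By the proof of Theorem~\ref{th:main} and by \eqref{eq:pair}, either algorithm would solve the halting problem. \qed

\section{A Mean Field Map with a Prescribed Exponent}\label{s:map}

This section proves Proposition~\ref{pr:map}. Some coordinates of $F$ are attracted to zero so weakly that the noise makes them wander. Their ratios $\nu$ serve as random guesses for the solution of a Diophantine equation. Faster coordinates evaluate a score $b\in[0,1]$ of the current guess, and amplify a signal by a power of $N$ proportional to $b$. The expectation is then dominated by the best guesses. We first design the score, then define $F$, and then study the slow and the fast coordinates.

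\subsection{The Score}
For $\nu\in\R_{\ge0}^k$ and $1\le l\le k$, let $\zeta_l=1+\ii\nu_l$ and $\zeta_{k+l}=1+\nu_l$. A \emph{score} is a pair $(B_1,B_2)$ of rational polynomials in $1/\lambda$, in $\nu$, and in the real and imaginary parts of $Y\in\C^{2k}$, such that
\[
0\le B_1\le B_2\quad\text{and}\quad B_2\ge1\qquad\text{for all }\lambda>0,\ \nu\in\R^k_{\ge0},\ Y\in\C^{2k}.
\]
We write $b_1(\lambda,\nu)$ and $b_2(\lambda,\nu)$ for their values at $Y_l=\pi/\sinh(\pi\zeta_l)$, and we set $B=B_1/B_2$ and $b=b_1/b_2$.

\begin{lemma}\label{le:score}
There are absolute constants $k,d$ with the following property. From a program that prints non-negative rationals converging to $\theta\ge1$, one can compute a score of degree at most $d$ such that, with $\beta=\theta/(1+\theta)$:
\begin{itemize}
\item[(i)] $\limsup_{\lambda\to0}\sup_{\nu\ge0}b(\lambda,\nu)\le\beta$.
\item[(ii)] There are a constant $C_0$ and, for large $N$, points $\nu^N\in[0,\log N]^k$ such that $b(\lambda,\nu)\to\beta$ and $b_2(\lambda,\nu)=O(\log N)$ as $N\to\infty$, uniformly over $\lambda\ge1/N$ and $\nu\ge0$ with $|\nu-\nu^N|\le(\log N)^{-C_0}$.
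\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta_{e,q}$ be the last non-negative rational printed by program $e$ within $q$ steps, or $1$ if there is none. Apply the bounded Diophantine representation to the relation $p=\lfloor q\,\theta_{e,q}\rfloor$. The resulting $P$ and $\kappa$ do not depend on $e$. Substituting the given program for $e$ yields a polynomial $P_e(\nu_1,\dots,\nu_{k'})$, where $\nu_1$ stands for $p$ and $\nu_2$ for $q$. Compute an integer $C_e\ge1$ such that, for all $\nu\ge0$,
\[
Q(\nu)=C_e(1+\nu_1+\dots+\nu_{k'})^{\deg P}
\]
is at least $4|\nabla P_e|$ on the unit cube centred at $(\nu_1,\dots,\nu_{k'})$.

Let $\ell=\kappa+1$ and $k=k'+\ell$. Write $g_0=\nu_2$, $g_l=\nu_{k'+l}$ for $1\le l\le\ell$, and $g_{\ell+1}=1/\lambda$. With the notation $Y[\nu_l]=Y_{k+l}$, define
\begin{gather*}
\Pi=4P_e^2+Q^2\sum_{l\le k'}(\operatorname{Im}Y_l)^2+\sum_{l=0}^{\ell}g_{l+1}^2\,\big|Y[g_l]\big|^2,\\
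B_1=\nu_1,\qquad B_2=(1+\nu_1+\nu_2)(1+\Pi).
\end{gather*}
The first two terms of $\Pi$ test whether $\nu$ is near an integer solution. The third disqualifies early terms of the printed sequence when $\lambda$ is small.

Substitute $Y_l=\pi/\sinh(\pi\zeta_l)$. For $l\le k$ we have
\begin{equation}\label{eq:dist}
\tfrac12\operatorname{dist}(\nu_l,\N)\le|\operatorname{Im}Y_l|=\frac{\pi\cosh\pi\,|\sin\pi\nu_l|}{\sinh^2\pi+\sin^2\pi\nu_l}\le\operatorname{dist}(\nu_l,\N).
\end{equation}

(i) If $\Pi\ge1$, then $b\le1/2\le\beta$. Suppose that $\Pi<1$, and let $\nu^*\in\N^{k'}$ be a nearest integer point to $(\nu_1,\dots,\nu_{k'})$. By \eqref{eq:dist}, their distance is less than $2/Q$. Since $|P_e(\nu)|<1/2$, we get $|P_e(\nu^*)|<1$. Hence $P_e(\nu^*)=0$ and $\nu_1^*=\lfloor\nu_2^*\,\theta_{e,\nu_2^*}\rfloor$. Furthermore, $\pi g_{l+1}<\sinh(\pi(1+g_l))$ for $0\le l\le\ell$. As $\lambda\to0$, these inequalities force $\nu_2\to\infty$, uniformly on $\{\Pi<1\}$. On this set we therefore have $b\le\nu_1/(1+\nu_1+\nu_2)\to\beta$.

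(ii) Take $q=\lceil\log_{\ell+1}N\rceil$ and $p=\lfloor q\,\theta_{e,q}\rfloor$. For large $N$ we have $e+p+q\le\log_\ell N$. So $(p,q)$ extends to a zero of $P_e$ in $\N^{k'}$ with entries at most $\exp_\kappa(\log_\ell N)=\log N$. Complete it to $\nu^N$ by setting $g_l=\log_{\ell+1-l}N$ for $1\le l\le\ell$, and let $C_0=\deg P+1$. On the set described in (ii), the first two terms of $\Pi$ tend to zero, by \eqref{eq:dist} and because $Q=O((\log N)^{\deg P})$. On this set we also have $g_{l+1}\le Ce^{g_l}$ and $g_l\to\infty$ for $0\le l\le\ell$, so that $g_{l+1}|Y[g_l]|\le Ce^{-(\pi-1)g_l}\to0$. Thus $\Pi\to0$, and (ii) follows.
\end{proof}

\subsection{Definition of the Map}
Let $r$ and $\gamma$ be as in Proposition~\ref{pr:map}. Set $s=3r^2$ and define $\beta$ by
\begin{equation}\label{eq:beta}
9+8s(1-\beta)=10r\gamma .
\end{equation}
Then $\beta\in(1/2,1)$. Applying $\gamma\mapsto 8s/(10r\gamma-9)-1$ to the printed sequence gives a sequence that converges to $\theta=\beta/(1-\beta)$. Let $(B_1,B_2)$ be the corresponding score from Lemma~\ref{le:score}. Let $H$ be an integer that is large in terms of $d$ and $s$ only, as required below and in Lemma~\ref{le:fast}, and set
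\[
j=6rH,\qquad J=10rj-1,\qquad D=5k+5 .
\]
We write a point of $\R^D$ as
\[
\xi=(a,z,y,x,u)\in\R^{k+1}\times\C\times\C^{2k}\times\R\times\R,\qquad a=(a_0,\dots,a_k).
\]

\emph{Saturation.} Let $\phi(t)=\int_0^t(1-(\sigma/2D)^{2J})^L\,d\sigma$, where the integer $L$ is so large that $\phi(2D)\le1/2$. In any dimension, $\Psi(\eta)=\phi(|\eta|)\,\eta/|\eta|$ is an odd polynomial map with rational coefficients. Since $0\le\phi'\le1$ on $[0,2D]$, the map $\Psi$ is $1$-Lipschitz on the ball of radius $2D$. On $[0,2D]$ the function $t-\phi(t)$ is increasing, and
\begin{equation}\label{eq:phi}
\frac{t^{2J+1}}{(2J+1)(2D)^{2J}}\le t-\phi(t)\le Ct^{2J+1}.
\end{equation}

\emph{The map.} Let $\lambda=a_0^2|z|^2$. Where $\lambda\neq0$, define
\begin{gather*}
\nu_l=a_l^2/a_0^2,\qquad Y=y/(a_0\lambda),\qquad e^{\ii\tau}=z^2/|z|^2,\qquad \omega=\lambda^{d+3},\\
v=1-\cos\tau+\lambda^{2s}\omega^2,\qquad w=\omega^2+2(1-\omega)(1+\cos\tau),\\
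S=\omega(2-\omega)/w,\qquad h=c_0\,\lambda^H\,v\,w\,B_2 ,
\end{gather*}
where $c_0>0$ is chosen below. Let $\mathcal E$ be the Taylor polynomial of degree $2J$ of the exponential. The components of $F$ are
\begin{align*}
F_a&=\Psi(a),\\
F_z&=\Psi\big(\mathcal E(\ii h/2)\,z\big),\\
F_{y_l}&=\Psi\big(y_l+h\,(a_0\lambda S-\zeta_ly_l)\big),\qquad 1\le l\le 2k,\\
F_x&=\Psi\Big(x+h\Big(\frac{a_0\lambda^{2s+1}-x}{\omega}-B\,\frac{\sin\tau}{v}\,x\Big)\Big),\\
F_u&=\tfrac12D^{-10j}(\lambda x)^{2j}.
\end{align*}
Thus $\tau$ is a clock that advances by about $h$ per step, and $y$ and $x$ follow Euler schemes in the time $\tau$.

The denominators $v$, $w$ and $B_2$ cancel against $h$. All other denominators divide a power of $\lambda$ that depends only on $d$ and $s$. For $H$ large, $h$ and the increments added to $y_l$ and $x$ are therefore rational polynomials in $\xi$ that are divisible by $\lambda$. By bounding their coefficients, we compute a rational $c_0>0$ such that, on $\B$, we have $|h|\le|z|/(2D)$ and these increments have modulus at most $|a_0|/D$. The map $F$ is then polynomial with rational coefficients. The integers $H,j,J,L$ depend only on $r$. For fixed $r$, the map $F$ is thus computable from the program and has bounded degree.

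\begin{proof}[Proof of Proposition~\ref{pr:map}, (i) and (ii)]
By the bound on $h$ and by \eqref{eq:phi},
\[
\big|\mathcal E(\ii h/2)z-e^{\ii h/2}z\big|\le\frac{D\,|h/2|^{2J+1}}{(2J+1)!}\le\frac12\big(|z|-\phi(|z|)\big).
\]
All arguments of $\Psi$ thus lie in the ball of radius $2D$, and every coordinate of $F$ is at most $1/2$ in absolute value. Moreover,
\begin{equation}\label{eq:slow}
\begin{gathered}
|F_a-a|\le C|a|^{2J+1},\qquad |F_z-e^{\ii h/2}z|\le C|z|^{2J+1},\\
|F_\eta|\le|\eta|-c|\eta|^{2J+1}\quad\text{for }\eta\in\{a,z\}.
\end{gathered}
\end{equation}
So $a$ and $z$ tend to zero uniformly under iteration, and so does $u$. For $\eta\in\{y_l,x\}$ we have $|F_\eta|\le\phi(|\eta|)+|a|$. Fix $\epsilon\in(0,1)$ and wait until $|a|\le(\epsilon-\phi(\epsilon))/2$. From then on, $|\eta|$ decreases by at least $(\epsilon-\phi(\epsilon))/2$ per step while it exceeds $\epsilon$, and it stays at most $\epsilon$ afterwards. This proves (i).

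Changing the sign of $(a,z,y,x)$ leaves $\lambda$, $\nu$, $Y$ and $e^{\ii\tau}$ unchanged. This proves (ii).
\end{proof}

\subsection{The Slow Coordinates}
Let $\rho=N^{-1/(2J+2)}$. The next lemma shows that $a$ and $z$ have size $\rho$, and that no guess of the required precision is too unlikely.

\begin{lemma}\label{le:slow}
Every noisy version of $F$ satisfies the following for large $N$.
\begin{itemize}
\item[(i)] $\E[|a|^q+|z|^q]\le C_q\rho^q$ for every $q\ge1$.
\item[(ii)] $\Prob[|z|\le\rho N^{-\delta}]\le CN^{-\delta}$ for every $\delta\in(0,1/8)$.
\item[(iii)] For every $C_1>0$ there is $C_2$ such that, for all $\alpha$ with $|\alpha|\le1$,
\[
\Prob\big[|a/\rho-\alpha|\le(\log N)^{-C_1}\big]\ge(\log N)^{-C_2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\eta\in\{a,z\}$ and let $q\ge1$ be an integer. By Taylor's formula, \eqref{eq:noise} and \eqref{eq:slow},
\[
\E\big[|\eta(1)|^{2q}\mid\F_0\big]\le|\eta|^{2q}-c|\eta|^{2q+2J}+C\big(|\eta|^{2q-2}/N+N^{-q}\big),
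\]
where $\eta=\eta(0)$. Take expectations, use stationarity and divide by $\rho^{2q+2J}=\rho^{2q-2}/N$. This gives $\E|\eta/\rho|^{2q+2J}\le C(\E|\eta/\rho|^{2q-2}+1)$, and Jensen's inequality yields (i).

(ii) Let $\sigma=\rho N^{-\delta}$, so that $N\sigma^2\to\infty$. The function $f(z)=(|z|^2+\sigma^2)^{1/2}$ is radial, convex and $1$-Lipschitz, and its Hessian is at least $cI/\sigma$ on $\{|z|\le2\sigma\}$. By \eqref{eq:noise}, $\E[|\Delta_z|^2\mathbf 1_{|\Delta_z|\le\sigma}\mid\F_0]\ge c/N$. With \eqref{eq:slow}, it follows that
\[
\E[f(z(1))\mid\F_0]\ge f(z)-C|z|^{2J+1}-\frac CN+\frac{c}{N\sigma}\mathbf 1_{|z|\le\sigma}.
\]
By stationarity and (i), $\Prob[|z|\le\sigma]\le CN\sigma\rho^{2J+1}=CN^{-\delta}$.

(iii) We use a barrier function, as in the classical proof of the strong maximum principle. Let $\hat a=a/\rho$, $U=|\hat a-\alpha|^2$ and $\sigma=(\log N)^{-C_1}$. By (i), there is a constant $R\ge2$ with $\Prob[U\le R/2]\ge1/2$. For an integer $p\ge4$, let
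\[
f(\hat a)=g(U),\qquad g(U)=\Big(\frac{(R-U)_+}{U+\sigma^2}\Big)^p .
\]
The derivatives of $f$ up to order three are $O(\sigma^{-2p-6})$. Set $\mathsf d=N\rho\,\E[a(1)-a\mid\F_0]$ and $\Gamma=N\,\E[\Delta_a\Delta_a^T\mid\F_0]$. By \eqref{eq:noise} and \eqref{eq:slow}, we have $|\mathsf d|\le C(1+|\hat a|^{2J+1})$ and $cI\le\Gamma\le CI$. Since $1/(N\rho^2)=\rho^{2J}$, Taylor's formula gives
\[
\E[f(\hat a(1))-f(\hat a)\mid\F_0]=\rho^{2J}\mathcal Gf+O\big(\rho^{3J}\sigma^{-2p-6}(1+|\hat a|^{6J+3})\big),
\]
where $\mathcal Gf=\mathsf d\cdot\nabla f+\frac12\operatorname{tr}(\Gamma\,\nabla^2f)$. By stationarity and (i), $\E[\mathcal Gf]\to0$, uniformly in $\alpha$.

The support of $f$ is bounded, so $\mathcal Gf\ge cUg''(U)-C|g'(U)|$, with $c$ and $C$ independent of $p$. Direct differentiation gives $g''\ge(p-1)|g'|/(U+\sigma^2)$. We can therefore fix $p$ so that $\mathcal Gf\ge|g'(U)|$ whenever $U\ge\sigma^2$. In addition, $|g'|\ge c$ on $[0,R/2]$, and $\mathcal Gf\ge-C\sigma^{-2p-2}$ everywhere. Hence
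\[
o(1)\ge c\big(\tfrac12-\Prob[U<\sigma^2]\big)-C\sigma^{-2p-2}\,\Prob[U<\sigma^2],
\]
which gives $\Prob[U<\sigma^2]\ge c\,\sigma^{2p+2}$.
\end{proof}

\subsection{The Fast Coordinates}
For the remaining coordinates we treat the noise as an arbitrary small perturbation. The following lemma is deterministic.

\begin{lemma}\label{le:fast}
If $H$ is large enough in terms of $d$ and $s$, the following holds for all small $\varepsilon>0$. Let $T=\lfloor\varepsilon^{-1/2}\rfloor$, and let $(\xi(t))_{|t|\le T}$ be a sequence in $\B$ such that $\lambda(0)^{4H}\ge\varepsilon$ and, at all times,
\[
|\xi(t+1)-F(\xi(t))|\le\varepsilon,\qquad |a(t)|^{2J+1}\le\varepsilon,\qquad|z(t)|^{2J+1}\le\varepsilon .
\]
Let $Z=|a_0|\,\lambda^{2+2s(1-b)}$, where $a_0$, $\lambda$, $b=b(\lambda,\nu)$ and $b_2=b_2(\lambda,\nu)$ are taken at time $0$. Then, with constants independent of $\varepsilon$,
\[
F_u(\xi(0))\le CZ^{2j}\qquad\text{and}\qquad\frac1T\sum_{t=0}^{T-1}F_u(\xi(t))\ge\frac{c\,Z^{2j}}{b_2}.
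\]
\end{lemma}

\begin{proof}
Parameters without a time argument are taken at time $0$, and $v,w,S$ denote functions of $\tau$ with these parameters. We write $h_t$ and $B(t)\in[0,1]$ for the exact values of $h$ and $B$ at $\xi(t)$. Note that $\lambda\le\varepsilon^{4/(2J+1)}$ tends to zero with $\varepsilon$.

Call a quantity \emph{moderate} if it is $O(\lambda^{-K})$ for an exponent $K$ that depends only on $d$ and $s$. Call it \emph{negligible} if it is $\lambda^H$ times a moderate quantity. Only finitely many exponents $K$ occur below. We take $H$ so large that each negligible quantity is $o(\cdot)$ of the fixed power of $\lambda$ with which it is compared.

\emph{Step 1: the parameters are frozen.} By \eqref{eq:slow}, $a(t)$ and $|z(t)|$ change by $O(\varepsilon)$ per step, and so by $O(\varepsilon^{1/2})=O(\lambda^{2H})$ in total. We have $|a_0|,|z|\ge\lambda^{1/2}/D$, $\nu_l=O(1/\lambda)$, $v\ge\lambda^{2s}\omega^2$ and $w\ge\omega^2$. Replacing $a_0(t),\lambda(t),\nu(t)$ by their values at time $0$ therefore changes $v$, $w$, $S$, $\zeta_l$, $1/\omega$ and $\sin\tau/v$ by negligible amounts.

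Since $B_2\ge1$ and $Y(t)$ is moderate, both $h_t/\lambda^H$ and its inverse are moderate. Consequently $h_t$, $\lambda^{2H}/h_t$ and $1/(Th_t)$ are negligible. By \eqref{eq:slow}, the clock has a real lift $\tau_t$ with
\[
\tau_{t+1}-\tau_t=h_t\,(1+\text{negligible}).
\]

\emph{Step 2: the coordinates $y$ evaluate the score.} The function $S$ is a Poisson kernel of mass $2\pi$, centred at the odd multiples of $\pi$. The equation $\bar Y_l'=S-\zeta_l\bar Y_l$ has the $2\pi$-periodic solution
\[
\bar Y_l(\tau)=\frac1{1-e^{-2\pi\zeta_l}}\int_{\tau-2\pi}^{\tau}e^{-\zeta_l(\tau-\sigma)}S(\sigma)\,d\sigma .
\]
As $\operatorname{Re}\zeta_l\ge1$, we have $|\bar Y_l|\le7$, and the first two derivatives of $\bar Y_l$ are moderate. For $|\tau|\le8\omega$, on the range of integration,
\[
\big|e^{-\zeta_l(\tau-\sigma)}-e^{-\pi\zeta_l}\big|\le|\zeta_l|\,(8\omega+|\sigma+\pi|),\qquad S(\sigma)\le\frac{C\omega}{\omega^2+(\sigma+\pi)^2}.
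\]
It follows that, for $|\tau|\le8\omega$,
\begin{equation}\label{eq:sinh}
\bar Y_l(\tau)=\frac{\pi}{\sinh\pi\zeta_l}+O\big(|\zeta_l|\,\omega\log(1/\omega)\big)=\frac{\pi}{\sinh\pi\zeta_l}+O(\lambda^{d+1}).
\end{equation}

Consider the update of $y_l$ at time $t$, with $h_t$ and the other coefficients regarded as given numbers. It contracts distances by the factor $|1-h_t\zeta_l(t)|\le1-h_t/2$. It sends $a_0\lambda\bar Y_l(\tau_t)$ to $a_0\lambda\bar Y_l(\tau_{t+1})$, up to $h_t$ times a negligible error. This follows from Step~1 and Taylor's formula, because $\Psi$ moves a point of size $O(\lambda)$ by $O(\lambda^{2J+1})=O(\lambda^{2H})$. Hence $e_t=|y_l(t)-a_0\lambda\bar Y_l(\tau_t)|$ satisfies
\[
e_{t+1}\le(1-h_t/2)\,e_t+h_t\cdot\text{negligible}.
\]
The sum of $h_t$ over any $T/8$ steps exceeds $1/\lambda$, so $e_t$ is negligible for $t\ge-T/2$. The partial derivatives of $B_1$ and $B_2$ are $O(\lambda^{-d})$ for bounded $Y$. With \eqref{eq:sinh} and $B_2\ge1$, we conclude that
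\begin{equation}\label{eq:score}
B(t)=b+O(\lambda),\quad B_2(t)=b_2+O(\lambda)\qquad\text{if }t\ge-T/2,\ \operatorname{dist}(\tau_t,2\pi\mathbb Z)\le8\omega .
\end{equation}

\emph{Step 3: upper bound on $x$.} The coefficient of $x(t)$ in the argument of $\Psi$ is $1+h_tA_t>0$, where
\[
A_t=-\frac1\omega-B(t)\frac{v'(\tau_t)}{v(\tau_t)}+\text{negligible}.
\]
Let $X_t=x(t)/(a_0\lambda^{2s+1})$. Since $|\Psi(\eta)|\le|\eta|$,
\begin{equation}\label{eq:rec}
|X_{t+1}|\le(1+h_tA_t)|X_t|+2h_t/\omega .
\end{equation}
Let $g\ge0$ be the $2\pi$-periodic function equal to $-v'/v$ on $[-8\omega,0]$ and to zero on the rest of the period. For $|\tau|\le\pi$ we have $|v'/v|\le|\cot(\tau/2)|\le2/|\tau|$. Together with \eqref{eq:score}, this gives
\[
A_t\le(b+C\lambda)\,g(\tau_t)-\frac1{2\omega}\qquad(t\ge-T/2).
\]
The integral of $g$ over one period is $\Lambda=\log(v(8\omega)/v(0))=2s\log(1/\lambda)+O(1)$. The variation of $g$ over a period is moderate, so the sum of $h_tg(\tau_t)$ over one passage through $[-8\omega,0]$ modulo $2\pi$ is at most $\Lambda+1$. A time interval on which $\sum h_t=\Theta$ meets at most $1+\Theta$ such passages. As $\Lambda=o(1/\omega)$, every such interval after time $-T/2$ satisfies
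\begin{equation}\label{eq:prod}
\prod_t(1+h_tA_t)\le\exp\Big((b+C\lambda)(1+\Theta)(\Lambda+1)-\frac\Theta{2\omega}\Big)\le C\lambda^{-2sb}e^{-\Theta/(4\omega)} .
\end{equation}
Iterate \eqref{eq:rec} from time $-\lfloor T/2\rfloor$, when $X$ is moderate. By \eqref{eq:prod}, the initial value contributes a negligible amount for $t\ge-T/4$. The source terms contribute at most $C\lambda^{-2sb}\int_0^\infty e^{-\Theta/(4\omega)}\,d\Theta/\omega$. Hence $|X_t|\le C\lambda^{-2sb}$ for $t\ge-T/4$. At $t=0$ this is the first claim.

\emph{Step 4: lower bound on $x$.} By Step~3, the argument of $\Psi$ is $O(\lambda)$ for $t\ge-T/4$. For these times we therefore have the equality
\[
X_{t+1}=(1+h_tA_t)X_t+(1+\text{negligible})\,h_t/\omega .
\]
Iterate it from time $-\lfloor T/4\rfloor$. For $t\ge0$, the initial value contributes a negligible amount by \eqref{eq:prod}, and all source terms are positive.

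Call $t\in[0,T)$ \emph{good} if $\tau_t\in[-\lambda^s\omega,0]$ modulo $2\pi$. For a good $t$, keep only the sources at the times $t'$ of the same turn for which $\tau_{t'}\in[-2\omega,-\omega]$. Their sum is at least $1/2$. By \eqref{eq:score} and the same comparison of a Riemann sum with its integral,
\[
\sum_{t'<t''<t}\log(1+h_{t''}A_{t''})\ge(b-C\lambda)\log\frac{v(\tau_{t'})}{v(\tau_t)}-C\ge2sb\log(1/\lambda)-C .
\]
Thus $X_t\ge c\lambda^{-2sb}$, and $F_u(\xi(t))\ge cZ^{2j}$, at every good time.

\emph{Step 5: counting good times.} Since $h_t\ge c\lambda^Hv(\tau_t)w(\tau_t)$, and $vw$ changes by a factor close to one in a step, one turn of the clock takes at most
\[
C\lambda^{-H}\int_0^{2\pi}\frac{d\tau}{vw}\le\frac{C}{\lambda^{H+s}\omega}
\]
steps. This is $o(T)$. At good times, \eqref{eq:score} gives $h_t\le C\lambda^{H+2s}\omega^2b_2$. Each complete turn in $[0,T)$ therefore contains at least $c/(\lambda^{H+s}\omega b_2)$ good times. The proportion of good times is at least $c/b_2$, and the second claim follows because $F_u\ge0$.
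\end{proof}

\subsection{Computation of the Exponent}

\begin{proof}[Proof of Proposition~\ref{pr:map}(iii)]
Recall that $F_D=F_u$. By \eqref{eq:beta} and $J+1=10rj$,
\begin{equation}\label{eq:expo}
\big(\rho^{\,9+8s(1-\beta)}\big)^{2j}=N^{-\gamma}.
\end{equation}
Fix $0<\delta<1/(8J+4)$. Let $\varepsilon=N^{-1/3}$ and $T=\lfloor\varepsilon^{-1/2}\rfloor$. Let $\Omega$ be the event that, for all $|t|\le T$,
\[
|\xi(t+1)-F(\xi(t))|\le\varepsilon\qquad\text{and}\qquad|a(t)|,|z(t)|\le\rho N^\delta .
\]
By \eqref{eq:noise}, Lemma~\ref{le:slow}(i) and Markov's inequality, $1-\Prob[\Omega]$ decays faster than any power of $N$. Since $(\rho N^\delta)^{2J+1}\le\varepsilon$, Lemma~\ref{le:fast} applies on $\Omega\cap\{\lambda\ge N^{-1/(12H)}\}$. Below, the constant in $N^{\pm C\delta}$ does not depend on $\delta$.

\emph{Upper bound.} If $\lambda<N^{-1/(12H)}$, then $F_u\le CN^{-j/(6H)}=CN^{-r}\le CN^{-\gamma}$. On the rest of $\Omega$ we have $\lambda\le(\rho N^\delta)^4\to0$, so $b\le\beta+o(1)$ by Lemma~\ref{le:score}(i). Hence
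\[
Z\le(\rho N^\delta)^{9+8s(1-\beta)-o(1)} .
\]
Lemma~\ref{le:fast} and \eqref{eq:expo} give $\E[F_u(\xi(0))]\le N^{-\gamma+C\delta+o(1)}$.

\emph{Lower bound.} Let $\nu^N$ and $C_0$ be given by Lemma~\ref{le:score}(ii). Let $\alpha$ be the unit vector proportional to $(1,(\nu^N_1)^{1/2},\dots,(\nu^N_k)^{1/2})$, so that $\alpha_0\ge c(\log N)^{-1/2}$. Consider the event
\[
\Omega'=\Omega\cap\big\{|a(0)/\rho-\alpha|\le(\log N)^{-C_0-2}\big\}\cap\big\{|z(0)|>\rho N^{-\delta}\big\}.
\]
By Lemma~\ref{le:slow}(ii) and (iii), $\Prob[\Omega']\ge\frac12(\log N)^{-C_2}$ for large $N$. Near $\alpha$, the map $a/\rho\mapsto\nu$ has Lipschitz constant $O(\alpha_0^{-3})$. On $\Omega'$ we therefore have, for large $N$,
\begin{gather*}
|\nu-\nu^N|\le(\log N)^{-C_0},\qquad |a_0|\ge c\rho(\log N)^{-1/2},\\
\lambda\ge c\rho^4N^{-2\delta}/\log N\ge N^{-3/(J+1)}\ge N^{-1/(12H)} .
\end{gather*}
Lemma~\ref{le:score}(ii) gives $b=\beta+o(1)$ and $b_2=O(\log N)$ on $\Omega'$. By stationarity, Lemma~\ref{le:fast} and \eqref{eq:expo},
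\[
\E[F_u(\xi(0))]=\E\Big[\frac1T\sum_{t=0}^{T-1}F_u(\xi(t))\Big]\ge\E\Big[\frac{cZ^{2j}}{b_2}\mathbf 1_{\Omega'}\Big]\ge N^{-\gamma-C\delta-o(1)} .
\]
Since $\delta$ is arbitrarily small, $\E[F_u(\xi(0))]=N^{-\gamma+o(1)}$.
\end{proof}

\section{Conclusion}\label{s:concl}

For admissible synchronous models, the positive exponents of the error on the expected steady-state occupancy measure are exactly the limit computable numbers. Computing the error for larger and larger $N$ approaches the exponent whenever it exists, but no algorithm can say in general when the estimate is close. An algorithmic extension of the refined mean field approximation beyond exponential stability must therefore make further assumptions, for instance on the dimension or on the type of degeneracy.

Our models have a very high degree or, in the pairwise case, very many states, and we make no claim about their behaviour at practical values of $N$. We do not know the least number of states for which an uncomputable exponent occurs, nor whether Theorem~\ref{th:pair} holds with a fixed number of states. The construction also leaves open whether an admissible model can have exponent zero.

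\end{document}
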